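# Quickest Flows Over Time with Logarithmically Many Time Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Skutella showed that the quickest multicommodity transshipment problem with bounded cost can be approximated within a factor $1+\varepsilon$ by a static problem with $O(n/\varepsilon^2)$ time layers, where $n$ is the number of nodes. We reduce the number of layers to $O(\varepsilon^{-1}\log(kmU/\varepsilon))$. Here $m$ is the number of arcs, $k$ is the number of commodities, and $U$ bounds the integral input data. Costs are nonnegative and flow may be stored at nodes. Demands, capacities, and the budget are respected exactly.

Our static problem is a linear program rather than a network flow problem. We prove that ordinary time-expanded networks built independently of the costs need $\Omega(n/\varepsilon)$ layers in the worst case.

For quasi-polynomially bounded $U$, we also approximate the optimal time horizon deterministically in time $(km/\varepsilon^5)^{1+o(1)}$. If every commodity has a single source or a single sink, the flow itself is found within this bound.

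## 1 Introduction

In a flow over time, each arc has a transit time, and its capacity limits the rate at which flow may enter. The model goes back to Ford and Fulkerson [8]. We study the *quickest multicommodity transshipment problem with bounded cost*: several commodities share a network, each has its own supplies and demands, and all demands are to be met as early as possible within a given budget.

The standard approach to such problems makes one copy of the network for every time step and solves a static problem on the result. The number of copies, or *time layers*, measures what the temporal dimension costs. We show that for approximate solutions this number need only be logarithmic in the size of the network and in the input numbers.

### 1.1 Results from the Literature

**Exact algorithms.** For one commodity without costs, Hoppe and Tardos [12] find quickest transshipments in polynomial time by submodular function minimization. A faster algorithm is given in [15]. The problem becomes NP-hard with costs [13] or with several commodities [10].

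**Condensed time-expanded networks.** Fleischer and Skutella [7, Theorems 4.9 and 4.10] obtain a fully polynomial time approximation scheme by rounding transit times to a grid with $O(n/\varepsilon^2)$ layers. For acyclic networks, $O(n/\varepsilon)$ layers suffice. The factor $n$ arises because a path collects one rounding error per arc. Condensation has since been extended to inflow-dependent transit times [11], multicommodity flows without storage [9], and generalized flows [6]. To our knowledge, the number of layers has not been improved.

**Fast static algorithms.** Static min-cost flows can be computed in almost-linear time [4, 5], and static multicommodity flows can be approximated in time almost linear in $km$ for fixed accuracy [3]. On a condensed network, however, these algorithms face $\Theta(kmn/\varepsilon^2)$ flow variables.

**Restricted shortest paths.** With one source, one sink, and large capacities, our problem asks for a shortest path of bounded cost. Bicriteria approximation schemes that beat time $mn$ for this special case in directed graphs were found only recently [2]. Ashvinkumar [1] achieves near-linear time by measuring path lengths with random clocks that have $O(\varepsilon^{-2})$ states.

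### 1.2 Contributions of this Paper

Throughout, costs are nonnegative, storage at nodes is allowed, and all input numbers are integers of absolute value at most $U$. Let $L=\Theta(\log(2kmU/\varepsilon))$. As in [7], only the time horizon is approximated.

**Few time layers.** In Section 4 we obtain a $(1+\varepsilon)$-approximate solution from linear programs with $O(L/\varepsilon)$ layers. This applies to all instances above, with any number of sources and sinks per commodity. It saves a factor of order $n/(\varepsilon L)$ over [7, Theorem 4.10].

The idea is to interpolate transit times instead of rounding them. A delayed copy of a smooth function is nearly a signed combination of a few copies delayed by whole time steps. This device is known in signal processing as a Lagrange fractional delay filter [14]. We show that smoothing a flow over an interval of length $\varepsilon T$, where $T$ is the time horizon, makes the interpolation error so small that integrality removes it completely.

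**Almost-linear time.** In Section 5 we assume $\log U\le(\log m)^{O(1)}$ and approximate the optimal time horizon in time $(km/\varepsilon^5)^{1+o(1)}$. For fixed $k$ and $\varepsilon$, this is almost linear in the size of the *underlying* network. We obtain the flow within the same bound if each commodity has a single source or a single sink. This covers source-sink pairs and evacuation problems with costs. For other commodities, producing the flow takes additional polynomial time.

The algorithm splits the flow on an arc between two adjacent layers, a fluid counterpart of the clocks in [1]. It enforces the proportions of the split by extending the interior point method of [5].

**Ordinary networks.** Both formulations have constraints beyond flow conservation and capacities. In Section 6 we show that an ordinary time-expanded network that is built without regard to the costs needs $\Omega(n^2/\varepsilon)$ nodes in the worst case.

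**Storage.** For one commodity, storage does not change the optimal time horizon [7, Theorem 4.4]. Our estimates of that horizon therefore also hold when storage is forbidden. Unlike the single-commodity flows of [7], the flows that we construct may use storage.

## 2 Preliminaries

The network $\mathcal N=(V,A)$ has $n$ nodes, none of them isolated, and $m$ arcs. The arcs leaving and entering $v$ form the sets $A^+(v)$ and $A^-(v)$. Arc $e$ has transit time $\tau_e\ge0$, capacity $u_e\ge1$, and cost $c_{e,i}\ge0$ for commodity $i=1,\dots,k$.

Commodity $i$ has a nonzero balance vector $(D_{v,i})_{v\in V}$ with sum zero. Its supplies are $D^+_{v,i}=\max\{D_{v,i},0\}$ and its demands are $D^-_{v,i}=\max\{-D_{v,i},0\}$. The budget is $C$. All these numbers are integers of absolute value at most $U$.

For $0<\varepsilon\le1$, set $W:=\lceil2kmU/\varepsilon\rceil$ and $L:=\log_2W$. We fix a sufficiently small $\delta=\Theta(\varepsilon)$ such that $1/\delta\ge10$ is an integer.

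### 2.1 Flows Over Time

A *schedule* with time horizon $T$ consists of nondecreasing Lipschitz functions $F_{e,i}$ on $\mathbb R$ that vanish on $(-\infty,0]$ and are constant on $[T-\tau_e,\infty)$. The value $F_{e,i}(\theta)$ is the amount of commodity $i$ that has entered $e$ by time $\theta$. Its derivative $f_{e,i}$ is the *rate*.

The schedule is *feasible* if $\sum_if_{e,i}\le u_e$ almost everywhere, for all $e$. Its cost is $\sum_{e,i}c_{e,i}F_{e,i}(T)$. The *stock* of commodity $i$ at node $v$ is

$$\operatorname{st}_{v,i}(\theta):=D^+_{v,i}+\sum_{e\in A^-(v)}F_{e,i}(\theta-\tau_e)-\sum_{e\in A^+(v)}F_{e,i}(\theta).$$

We call the schedule an *$\eta$-flow* if, for all $v$, $i$, and $\theta$,

$$\operatorname{st}_{v,i}(\theta)\ge-\eta\qquad\text{and}\qquad|\operatorname{st}_{v,i}(T)-D^-_{v,i}|\le\eta .$$

Thus a $0$-flow is a flow over time with storage that satisfies all supplies and demands. A *solution* is a feasible $0$-flow of cost at most $C$. We assume that one exists and denote the least time horizon of a solution by $T^*$.

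### 2.2 Searching for the Time Horizon

We have $1/(mU)\le T^*\le2knU$. The lower bound holds because some source must emit a unit of flow. For the upper bound, decompose the arc totals of any solution into simple paths, discard cycles, and feed each path at a constant rate for $knU$ time units.

A *test* for $T$ either concludes correctly that $T<T^*$, or *succeeds*. Success certifies that there is a solution with time horizon $(1+O(\delta))T$.

Consider the candidates $T=t\delta/(mU)$, where the integer $t$ starts at $1/\delta$ and is repeatedly replaced by $t+\lfloor\delta t\rfloor$ until $T\ge2knU$. There are $O(L/\varepsilon)$ candidates, consecutive ones differ by a factor of at most $1+\delta$, and the test succeeds for the last. Binary search therefore finds a successful candidate $T\le(1+\delta)T^*$ with $O(\log(L/\varepsilon))$ tests.

### 2.3 Time-Expanded Networks

Let $T=N\sigma$ with $N$ integral. The network $\mathcal N_\sigma$ has nodes $v_0,\dots,v_N$ and *holdover arcs* $(v_{j-1},v_j)$ for every $v\in V$. For $e=(v,w)$, it has the *transit arcs* $e_j=(v_j,w_{j+\lfloor\tau_e/\sigma\rfloor})$, where $j\geq 0$ and $j+\lfloor\tau_e/\sigma\rfloor<N$. Transit arcs inherit their costs, and holdover arcs are free.

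**Observation 2.1.** *Let $F$ be a single-commodity $\eta$-flow with time horizon $T$. The values $F_e((j+1)\sigma)-F_e(j\sigma)$ on the arcs $e_j$ extend to a static flow in $\mathcal N_\sigma$ with supply $D^+_v+\eta$ at $v_0$ and a demand in $[D^-_v,D^-_v+2\eta]$ at $v_N$.*

Indeed, conservation determines the flow on $(v_{j-1},v_j)$. Since transit times are rounded down, this flow is at least $\operatorname{st}_v(j\sigma)+\eta\ge0$. For $j=N$ it equals $\operatorname{st}_v(T)+\eta$.

## 3 Removing Small Errors

Our static problems will deliver $\eta$-flows with $\eta$ an inverse power of $W$. This section gives two ways of making them exact. The first applies to all commodities. The second runs in near-linear time but needs a single source or a single sink.

### 3.1 General Commodities

Set $\omega:=\delta^3/(kmnU)$ and $\eta_0:=\omega^2/(5kn(U+1))$. Then $1/\omega$ is an integer and $\log(1/\eta_0)=O(L)$. The next proof combines standard flow rounding with the smoothing and stretching arguments of [7, Section 4.5].

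**Lemma 3.1.** *Let $F$ be a feasible $\eta_0$-flow of cost at most $C+\eta_0$ with time horizon $T\ge1/(mU)$. Then there is a solution with time horizon $(1+O(\delta))T$. It can be computed in polynomial time, by cycle canceling and path decomposition, from the values of $F$ at the multiples of $\sigma:=\delta^2T/n$.*

*Proof.* Apply Observation 2.1 to each commodity in its own copy of $\mathcal N_\sigma$. Add an auxiliary node that provides the extra supplies and absorbs the extra demands, through arcs of cost $(U+1)/\omega$. These arcs carry at most $3kn\eta_0$ units altogether. All node balances are now integers, and the total cost is less than $C+\omega$.

Consider the arcs whose flow is not a multiple of $\omega$. They form a subgraph with no node of degree one. Hence, while any are left, they contain an undirected cycle. Push flow around it, in a direction that does not increase the cost, until one more value becomes a multiple of $\omega$.

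In the end every value has moved by less than $\omega$. The total cost is a multiple of $\omega$ below $C+\omega$, so it is at most $C$. No auxiliary arc carries flow, since that alone would cost at least $U+1$. Summed over the commodities, $e_j$ carries at most $u_e\sigma+k\omega\le(1+\delta)u_e\sigma$.

Decompose the flows into paths and discard cycles. Whenever a path returns to a node of $\mathcal N$, replace the detour by holdover arcs. Each path then has fewer than $n$ transit arcs, which we number $l=0,1,\dots$. If arc number $l$ is $e_j$, let the flow of the path enter $e$ at a constant rate during

$$[(j+l)\sigma,\ (j+l)\sigma+\delta T).$$

The additional delay of $\sigma$ per arc compensates for rounding down. We thus obtain a $0$-flow $\hat F$ of cost at most $C$ with time horizon $(1+2\delta)T$.

At any time, at most $n/\delta+n$ copies $e_j$ contribute to the rate on $e$. This rate is therefore at most

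$$(n/\delta+n)\,\frac{(1+\delta)u_e\sigma}{\delta T}=\lambda u_e,\qquad\text{where }\lambda:=(1+\delta)^2 .$$

Finally, pass to the schedule $\theta\mapsto\hat F(\theta/\lambda)$. It is feasible, has the same arc totals, and has time horizon $\lambda(1+2\delta)T$. Its stocks are nonnegative because $(\theta-\tau_e)/\lambda\ge\theta/\lambda-\tau_e$. ∎

### 3.2 A Single Source or a Single Sink

The following lemma ignores capacities and costs. A *pulse* is an amount of flow, its *volume*, that enters an arc at a constant rate during one interval.

**Lemma 3.2.** *Consider one commodity with integral balances and total supply $D_\Sigma$ in a network with at most $M$ nodes and integral transit times. Suppose that there is a single source and no arc enters it, or a single sink and no arc leaves it. Let $F$ be an $\eta$-flow with $\eta\le1/(28M^2)$ and rational time horizon $T$, whose rates are step functions with rational breakpoints.*

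*For any $\Delta>0$, there is a $0$-flow with time horizon $T+2\Delta$ whose rate on each arc $e$ is at most $f_e(\theta-\Delta)$ plus two pulses of duration $\Delta$ and volume $O(M^2D_\Sigma\eta)$. It can be found in time near-linear in the size of the network and of $F$.*

*Proof.* Reversing all arcs and the direction of time gives a schedule with stocks $D_v^-+\operatorname{st}_v(T-\theta)-\operatorname{st}_v(T)$. This is a $2\eta$-flow for the negated balances. So it suffices to treat a single source $s$ and $\eta\le1/(14M^2)$.

*Truncation.* Let $d_v$ be the distance from $s$ to $v$, and $d'_v$ the distance from $v$ to the nearest sink, with respect to transit times. Call $v$ *live* if $d_v+d'_v\le T$. On each arc $e=(v,w)$, set the rate to zero outside $[d_v,\,T-d'_w-\tau_e)$. We claim that the result is an $\eta'$-flow with $\eta':=7M\eta$.

For the analysis only, choose $\sigma$ dividing $T$, all transit times, and all breakpoints. Decompose the flow of Observation 2.1 into paths and cycles. Paths from $s$ to a sink are unaffected by the truncation. Cycles have transit time zero and are kept or removed as a whole.

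The other paths have total value at most $3M\eta$. Along each of them, the quantities $\theta-d_v$ and $\theta+d'_v$ are nondecreasing. Each therefore loses only an initial and a final segment. Removing a segment changes any stock by at most the value of its path. This proves the claim.

Only live nodes now send or receive flow. In particular all sinks are live, since $\eta'<1$. The stock at a live node $v\ne s$ is zero until time $d_v$ and constant from time $T-d'_v$ on.

*Correction.* Multiply all rates by $1-\zeta$, where $\zeta:=2M\eta'\le1$. Send $\eta'$ additional units from $s$ to each live node $v\ne s$ along a shortest path tree, passing any node $w$ during $[d_w-\Delta,d_w)$. All stocks outside $s$ are then nonnegative.

A live node that is neither the source nor a sink is left with at most $2\eta'$ units. Send these leftovers to the sinks along a shortest path forest, passing any node $w$ during $[T-d'_w,T-d'_w+\Delta)$.

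A sink $t$ now receives at least $(1-\zeta)D^-_t$ and at most $(1-\zeta)D^-_t+2M\eta'\le D^-_t$. Add its shortfall to the flow sent along the tree. Every node other than $s$ then ends with the correct stock, so $s$ ends with stock zero. The stock at $s$ never increases, so it too is nonnegative throughout. Shifting time by $\Delta$ completes the construction. ∎

## 4 An Approximation Scheme with Few Time Layers

Section 4.1 shows how to express arbitrary transit times on a coarse grid. Section 4.2 uses this to set up a linear program. For a candidate $T$, delete all arcs with $\tau_e\ge T$ and set

$$r:=\lceil\log_2(4mUT/\eta_0)\rceil,\qquad\Delta:=\frac{\delta T}{4r},\qquad N:=\frac{(1+\delta)T}{\Delta}=4r(1+1/\delta).$$

Then $r=O(L)$ and $N=O(L/\varepsilon)$.

### 4.1 Interpolating Transit Times

Write $\tau_e=(h_e+p_e)\Delta$ with $h_e$ integral and $0\le p_e<1$. Define the Lagrange weights and the corresponding operator by

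$$\lambda_{e,l}:=\prod_{\substack{0\le l'<r\\ l'\ne l}}\frac{p_e-l'}{l-l'},\qquad(I_eF)(\theta):=\sum_{l=0}^{r-1}\lambda_{e,l}\,F\big(\theta-(h_e+l)\Delta\big).$$

The operator $I_e$ uses only delays that are multiples of $\Delta$. Its weights may be negative.

Let $SF$ be the function obtained by applying the averaging operation

$$F\ \longmapsto\ \frac1{4\Delta}\int_0^{4\Delta}F(\,\cdot-z)\,dz$$

$r$ times. Thus $SF$ is an average of copies of $F$ with delays in $[0,\delta T]$. The operators $S$ and $I_e$ commute.

**Lemma 4.1.** *If $F$ is continuous and $|F|\le Y$, then for all $\theta$,*

$$\big|(SF)(\theta-\tau_e)-(I_eSF)(\theta)\big|\le2^{-r}Y .$$

*Proof.* The derivative of a single average is $(F(\theta)-F(\theta-4\Delta))/(4\Delta)$. Hence $SF$ is $r$ times continuously differentiable, and $|(SF)^{(r)}|\le(2\Delta)^{-r}Y$.

The function $\phi(t):=(SF)(\theta-(h_e+t)\Delta)$ therefore satisfies $|\phi^{(r)}|\le2^{-r}Y$. The difference in the lemma is the error at $t=p_e$ of the polynomial that interpolates $\phi$ at $0,\dots,r-1$. By the remainder formula for interpolation, it is at most

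$$\frac{2^{-r}Y}{r!}\prod_{l=0}^{r-1}|p_e-l|\le2^{-r}Y.\qquad∎$$

### 4.2 The Linear Program

There is a variable $X_{e,i}(j)$ for each arc $e$, commodity $i$, and layer $j=1,\dots,N-h_e$. It stands for the flow that has entered $e$ by time $j\Delta$. By convention, $X_{e,i}(j)=0$ for $j\le0$, and $X_{e,i}(j)=X_{e,i}(N-h_e)$ for $j>N-h_e$.

The program $\mathrm{LP}(T)$ consists of the following constraints, for all $e$, $v$, $i$, and $1\le j\le N+r$:

$$X_{e,i}(j)\ge X_{e,i}(j-1),\qquad\sum_i\big(X_{e,i}(j)-X_{e,i}(j-1)\big)\le u_e\Delta,\tag{1}$$

$$D^+_{v,i}+\sum_{e\in A^-(v)}\sum_{l=0}^{r-1}\lambda_{e,l}X_{e,i}(j-h_e-l)-\sum_{e\in A^+(v)}X_{e,i}(j)\ \ge\ -\frac{\eta_0}2,\tag{2}$$

$$\sum_{e\in A^+(v)}X_{e,i}(N)-\sum_{e\in A^-(v)}X_{e,i}(N)=D_{v,i},\qquad\sum_{e,i}c_{e,i}X_{e,i}(N)\le C.\tag{3}$$

By the conventions, (1) and (2) then hold for every integer $j$. All coefficients are rational and have polynomial encoding length.

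**Lemma 4.2.** *If $T\ge T^*$, then $\mathrm{LP}(T)$ is feasible. Conversely, every feasible point of $\mathrm{LP}(T)$ yields a feasible $\eta_0$-flow of cost at most $C$ with time horizon $(1+3\delta)T$.*

*Proof.* All functions to which we apply Lemma 4.1 are bounded by $2UT$, because of the capacities. The errors on the arcs entering one node thus add up to at most

$$m\cdot2UT\cdot2^{-r}\le\eta_0/2.\tag{4}$$

Let $F$ be a solution with time horizon $T$. Then $SF$ is an average of delayed solutions, and hence a solution with time horizon $N\Delta$. Set $X_{e,i}(j):=(SF_{e,i})(j\Delta)$. This agrees with the conventions and satisfies (1) and (3). By Lemma 4.1 and (4), the left side of (2) differs from a stock of $SF$ by at most $\eta_0/2$. So (2) holds.

Conversely, let $X$ be feasible. Let $\bar X_{e,i}$ be the piecewise linear function with $\bar X_{e,i}(j\Delta)=X_{e,i}(j)$. The function

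$$D^+_{v,i}+\sum_{e\in A^-(v)}I_e\bar X_{e,i}-\sum_{e\in A^+(v)}\bar X_{e,i}$$

is linear between grid points, so by (2) it is at least $-\eta_0/2$ everywhere. Applying $S$ preserves this bound. Since $S$ commutes with $I_e$, Lemma 4.1 and (4) show that all stocks of $F:=S\bar X$ are at least $-\eta_0$.

By (1), the functions $F_{e,i}$ are nondecreasing and obey the capacities. They vanish up to time $0$ and are constant from time

$$(N-h_e)\Delta+\delta T\le(1+3\delta)T-\tau_e$$

on. By (3), the final stocks are exact and the cost is at most $C$. ∎

By Lemmas 4.2 and 3.1, solving $\mathrm{LP}(T)$ is a test in the sense of Section 2.2. The functions $S\bar X$ are piecewise polynomial with rational coefficients and can be evaluated exactly in polynomial time. Figure 1 summarizes the algorithm.

> INPUT: network $\mathcal N$, balances $D$, budget $C$, and $\varepsilon>0$;
>
> OUTPUT: a solution with time horizon at most $(1+\varepsilon)T^*$;
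>
> 1. by binary search, find a candidate $T\le(1+\delta)T^*$ and a feasible point $X$ of $\mathrm{LP}(T)$;
> 2. form the $\eta_0$-flow $S\bar X$;
> 3. round it by Lemma 3.1.

Figure 1: The approximation scheme with few time layers.

**Theorem 4.3.** *Consider the quickest multicommodity transshipment problem with bounded cost and node storage, with nonnegative costs and integral data bounded by $U$. A $(1+\varepsilon)$-approximate solution can be obtained from $O(\log(L/\varepsilon))$ linear programs with $O(L/\varepsilon)$ time layers, followed by one polynomial-time combinatorial rounding step. Each program has $O(kmL/\varepsilon)$ variables and constraints and $O(kmL^2/\varepsilon)$ nonzero coefficients. Here $L=O(\log(2kmU/\varepsilon))$.*

## 5 An Almost-Linear Time Algorithm

The signed weights in (2) rule out network flow algorithms. We now use more layers, $O(L/\varepsilon^2)$, in exchange for simpler side constraints, each of which bounds the ratio of the flows on two arcs. Section 5.1 solves such static problems. Section 5.2 relates them to flows over time, and Section 5.3 restores the exact budget.

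### 5.1 Static Flows with Ratio Constraints

Consider a digraph with $M$ arcs, node balances, and arc costs $c_a$. In this subsection a *flow* is a nonnegative arc vector that meets the balances. We are given disjoint ordered pairs $(a,b)$ of arcs, each with a *ratio constraint* $x_a\le\rho_{ab}x_b$. We are also given a flow $x^0$ that obeys these constraints, and a target $B$.

Let $R\ge\max\{M,1/\delta\}$. We assume that $0\le B\le R$, that all $c_a$, $\rho_{ab}$, and $x^0_a$ lie in $[1/R,R]$, and that $\log R\le(\log M)^{O(1)}$.

We use the following data structure. Circulations may have either sign, and $\|d\|_\ell:=\sum_a\ell_a|d_a|$.

**Theorem 5.1** (Chen, Kyng, Liu, Meierhans, and Probst Gutenberg [4, Section 3]). *There is a deterministic data structure, with a quality $\kappa=M^{-o(1)}$, that maintains an arc vector $x$, positive lengths $\ell$, and gradients $g$, all with polylogarithmically many bits. For parameters $\mu,\Gamma,\xi>0$, it supports two operations.*

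- *Refresh an arc $a$: read $x_a$, and assign new values to $\ell_a$ and $g_a$.*
- *Step: either certify that $g\cdot d>-(\mu/\kappa)\|d\|_\ell$ for all circulations $d\ne0$, or add to $x$ a circulation $d$ with $g\cdot d=-\Gamma\le-\mu\|d\|_\ell$. In the latter case, report a set of arcs that includes every $a$ whose value has changed by more than $\xi/\ell_a$ since its last refresh.*

*If reported arcs are refreshed at once, then $t$ steps report at most $M^{o(1)}t\,\Gamma/(\mu\xi)$ arcs. Initialization takes time $M^{1+o(1)}$. Each operation and each reported arc takes amortized time $M^{o(1)}$.*

The data structure represents approximate min-ratio cycles by paths in a dynamic forest. Flow values are read and monitored with dynamic trees, as in [5].

We add a penalty for the ratio constraints to the potential function of [5]. Set

$$\alpha:=\frac1{20\ln R},\qquad\beta:=\left\lceil\frac{\ln(10M/\alpha)}{\ln(1+\delta)}\right\rceil,\qquad y_{ab}:=\Big(\frac{x_a}{\rho_{ab}x_b}\Big)^{\beta}.$$

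For a positive flow $x$ with $\operatorname{gap}(x):=c\cdot x-B>0$, let

$$\Psi(x):=\frac4\alpha\sum_ax_a^{-\alpha}+\sum_{(a,b)}y_{ab},\qquad\Phi(x):=20M\ln\operatorname{gap}(x)+\Psi(x).$$

Let $y_a$ be the penalty of the pair containing $a$, or zero if there is no such pair. Define $w_a:=x_a^{-\alpha}+y_a$ and $\ell_a(x):=w_a/x_a$.

We may suppose that $\operatorname{gap}(x^0)>1/R$, since otherwise $x^0$ will serve as the output. Call a positive flow $x$ *admissible* if $\operatorname{gap}(x)\ge R^{-2}$ and $\Phi(x)\le\Phi(x^0)$.

We have $\operatorname{gap}(x^0)\le R^3$ and $\Psi(x^0)\le5M/\alpha$. An admissible $x$ therefore satisfies $\Psi(x)\le 5M/\alpha+100M\ln R$ and $\operatorname{gap}(x)\le R^8$. The latter gives $x_a\le R^{10}$. Consequently,

$$\Psi(x)\le10M/\alpha,\qquad\tfrac12\le x_a^{-\alpha}\le3M,\qquad x_a\le(1+\delta)\rho_{ab}x_b.\tag{5}$$

The penalties are not convex. Nevertheless, moving towards a flow that obeys the constraints and meets the target decreases $\Phi$ quickly.

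**Lemma 5.2.** *Let $x$ be admissible. Let $x^*$ be a flow that obeys the ratio constraints and has $c\cdot x^*\le B$. Then*

$$\nabla\Phi(x)\cdot(x^*-x)\le-\tfrac\alpha2\,\|x^*-x\|_{\ell(x)} .$$

*Proof.* Put $s_a:=x^*_a/x_a$. The logarithmic term contributes at most $-20M$ to the left side. By (5), the first sum in $\Psi$ contributes

$$4\sum_ax_a^{-\alpha}(1-s_a)\le10M-4\sum_ax_a^{-\alpha}s_a .$$

Consider a pair $(a,b)$, and write $t:=x_a/(\rho_{ab}x_b)$ and $y:=t^\beta$. The constraint on $x^*$ gives $s_a\le s_b/t$. The pair therefore contributes

$$\beta y\,(s_a-s_b)\le\beta t^{\beta-1}(1-t)\,s_b\le(1-y)\,s_b,$$

where the last step uses the convexity of $t\mapsto t^\beta$.

If $t\le1$ then $y\le1$, and if $t>1$ then $s_a\le s_b$. In both cases $ys_a\le s_a+ys_b$. Hence the contribution of the pair is at most $(s_a+s_b)-\frac12y(s_a+s_b)$.

Adding up and using $x_a^{-\alpha}\ge\frac12$, we get

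$$\nabla\Phi(x)\cdot(x^*-x)\le-10M-\tfrac12\sum_aw_as_a .$$

On the other hand, $\|x^*-x\|_{\ell(x)}\le\sum_aw_as_a+\sum_aw_a$, and $\sum_aw_a\le2\Psi(x)\le20M/\alpha$. ∎

**Lemma 5.3.** *In deterministic time $M^{1+o(1)}\delta^{-3}$, one can either find a flow with $c\cdot x\le B+1/R$ and $x_a\le(1+\delta)\rho_{ab}x_b$ for all pairs, or conclude that no flow of cost at most $B$ obeys the ratio constraints.*

*Proof.* Use Theorem 5.1 with

$$\mu:=\kappa\alpha/4,\qquad\xi:=c_0\mu/\beta^2,\qquad\Gamma:=\mu\xi/\beta,$$

where $c_0$ is a small absolute constant. Start at $x^0$ and work in phases of $M$ steps. At the start of a phase, compute $Q:=\operatorname{gap}(x)$. If $Q\le1/R$, return $x$. Otherwise initialize the data structure afresh.

Let $\bar x$ hold the most recently read flow values. We maintain

$$\ell=\ell(\bar x),\qquad g=20Mc/Q+\nabla\Psi(\bar x)$$

by refreshing every reported arc together with its partner, if it has one. If a step returns a certificate, we declare that no suitable flow exists.

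We first bound the effect of outdated values. Since

$$\partial_a\Psi=(-4x_a^{-\alpha}\pm\beta y_a)/x_a$$

and $\beta\ge4$, we have $|\partial_a\Psi(\bar x)|\le\beta\ell_a$. Thus, for every $d$,

$$20M\,|c\cdot d|/Q\le|g\cdot d|+\beta\|d\|_\ell.\tag{6}$$

Call $z$ *close* if $|z_a-\bar x_a|\le4\xi\bar x_a$ for all $a$ and $|\operatorname{gap}(z)-Q|\le\xi Q$. Between $\bar x$ and a close point, each term of $\ell_a$ and of $\partial_a\Psi$ changes by a factor $1\pm O(\beta\xi)$. Together with (6), this gives

$$|\nabla\Phi(z)\cdot d-g\cdot d|=O\big(\xi\,|g\cdot d|+\beta^2\xi\,\|d\|_\ell\big)\quad\text{for close }z.\tag{7}$$

Next we show by induction that all iterates are admissible and close. By (5), $\ell_a\ge1/(2\bar x_a)$. So $|x_a-\bar x_a|\le2\xi\bar x_a$ before each step. The step $d$ has $\|d\|_\ell\le\Gamma/\mu=\xi/\beta$, and hence $|d_a|\le2\xi\bar x_a$.

By (6), each step changes the gap by at most $\xi Q/(10M)$, and a phase has only $M$ steps. So the whole segment from $x$ to $x+d$ is close, and the gap stays above $R^{-2}$. By (7), the step changes $\Phi$ by

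$$-\Gamma+O(\xi\Gamma+\beta^2\xi\,\Gamma/\mu)\le-\Gamma/2 .$$

This completes the induction. By (5), a returned flow has the required properties.

Suppose that a flow $x^*$ of cost at most $B$ obeys the ratio constraints. Lemma 5.2 and (7) give $g\cdot(x^*-x)\le-\frac\alpha4\|x^*-x\|_\ell$. As $\mu/\kappa=\alpha/4$, no step can then return a certificate.

On admissible flows, $\Phi$ varies by $O(M\ln R)$. The number of steps is therefore $O(M\ln R/\Gamma)=M^{1+o(1)}\delta^{-3}$. Since $\Gamma/(\mu\xi)\le1$, reports, refreshes, and initializations take amortized time $M^{o(1)}$ per step.

Finally, by (5), flows and lengths are quasi-polynomially bounded from above and below, and gradients are quasi-polynomially bounded in absolute value. The estimates tolerate a relative error $\xi$ in $\ell_a$ and in the step size, and an additive error $\xi\ell_a$ in $g_a$. So polylogarithmically many bits suffice. ∎

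### 5.2 Split Time-Expanded Networks

Fix a candidate $T$. Let $\gamma$ be a power of $1/W$ with a sufficiently large constant exponent. For the rest of Section 5, set

$$q:=1-\delta,\qquad J:=\lceil5\delta^{-1}\ln(1/\gamma)\rceil,\qquad\Delta:=\delta T/J,\qquad N:=J+J/\delta .$$

Then $q^J\le\exp(-\delta J)\le\gamma^5$, $N\Delta=(1+\delta)T$, and $N=O(L/\varepsilon^2)$. Write $\tau_e=(h_e+p_e)\Delta$ as before. By the choice of the candidates, the denominator of $p_e$ is at most $W^{O(1)}$.

The symbol $\Pi$ stands for a factor of the form $(WN)^{O(1)}$. Its exponent may change from one occurrence to the next but does not depend on the exponent of $\gamma$. Since $N$ is only logarithmic in $1/\gamma$, we can make each of the finitely many products $\Pi\gamma$ below smaller than $\delta$.

For each commodity $i$ we build a network $H_i$ with three kinds of parts.

- For $v\in V$, there are nodes $v_{-1},\dots,v_N$ joined by holdover arcs $(v_{j-1},v_j)$. The supply $D^+_{v,i}$ is at $v_{-1}$ and the demand $D^-_{v,i}$ is at $v_N$.
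- There is a *hub*, with an arc to and an arc from every node $v_j$.
- For $e=(v,w)$ and $0\le j<N$, an *entry arc* leads from $v_j$ to a new *split node*. From there, an *early arc* leads to $w_{j+h_e}$ and a *late arc* leads to $w_{j+h_e+1}$. If the index of the head would be $N$ or more, the arc ends at the hub instead.

If $p_e>0$, we impose at every split node of $e$ the ratio constraint

$$x(\text{early})\le\frac{1-p_e}{q\,p_e}\;x(\text{late}).\tag{8}$$

Capacities are also expressed by ratio constraints. For each $e$ and $j$, add a separate source and sink, with supply and demand $u_e\Delta$, joined by $k$ parallel *share arcs*. Require that the corresponding entry arc of $H_i$ carry no more than the $i$th share arc.

Let $H$ be the union of all these networks. It has $M=O(kmN)$ arcs, and the constrained pairs are disjoint.

The *true cost* of an entry arc is $c_{e,i}$, and that of any other arc is zero. The *perturbed cost* adds $\gamma^3$ on every arc, and a further $\gamma^{-2}$ on arcs incident to a hub.

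A starting flow is easy to find. Put $u_e\Delta/k$ on the share and entry arcs. Split it so that (8) is tight, or evenly if $p_e=0$. Put one unit on each holdover arc, and balance all nodes using at least one unit on each arc between a hub and a node $v_j$. The assumptions of Section 5.1 then hold for the perturbed costs, with $R:=\gamma^{-3}$ and $B:=C+\gamma^2$.

**Lemma 5.4.** *If $T\ge T^*$, then $H$ has a flow of perturbed cost at most $B$ that obeys all ratio constraints.*

*Proof.* Take a solution with time horizon $T$ and average it over a random delay that is exponentially distributed with mean $\Delta/\delta$. The averaged flow extends over $[0,\infty)$. It obeys the capacities, has nonnegative stocks, and has the same cost. By the form of the exponential density, its rates satisfy

$$f_{e,i}(\theta')\ge\exp(-\delta)f_{e,i}(\theta)\ge q\,f_{e,i}(\theta)\qquad\text{for }\theta\le\theta'\le\theta+\Delta.\tag{9}$$

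Give the entry arc for $e$ and $j$ the flow that enters $e$ during $[j\Delta,(j+1)\Delta)$. Send the part that enters during the last $p_e\Delta$ time units along the late arc, and the rest along the early arc. Then (8) follows from (9). Since the capacities are obeyed, the share arcs can be filled as required.

Give the holdover arc $(v_{j-1},v_j)$ the stock at time $j\Delta$. For $j<N$, the early and late arcs into $v_j$ carry exactly the flow that reaches $v$ during $[j\Delta,(j+1)\Delta)$. So conservation holds at these nodes.

The delay exceeds $\delta T=J\Delta$ with probability at most $\gamma^5$. Hence the early and late arcs into the hubs carry at most $\Pi\gamma^5$, and the imbalance at each $v_N$ is at most $\Pi\gamma^5$. Route these imbalances through the hubs. Every arc carries at most $\Pi$, so the perturbed cost is at most $C+\Pi\gamma^3\le B$. ∎

Call a flow $x$ in $H$ *good* if it has the following properties:

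(i) its true cost is at most $C+2\gamma^2$, and the arcs at the hubs carry at most $(C+1)\gamma^2$ in total;

(ii) for all $e$ and $j$, the $k$ entry arcs together carry at most $q^{-2}u_e\Delta$;

(iii) at every split node of $e$, $x(\text{late})\ge q^4p_e\,x(\text{entry})$.

A flow returned by Lemma 5.3 is good. Since $1+\delta\le1/q$, it even retains (ii) and (iii) when each of its values is changed by a factor in $[1-\delta,1+\delta]$.

Obtain $H'_i$ from $H_i$ by deleting the hub and all split nodes whose two outgoing arcs both end at the hub. We regard $H'_i$ as a network with transit times: $\tau_e$ on the entry arcs of $e$, and zero elsewhere.

Schedules in the networks $H_i'$ *project* to a schedule in $\mathcal N$ by summing over the entry arcs of each $e$. The stock at $w$ is then the sum of the stocks at the nodes $w_j$ and at the split nodes of the arcs entering $w$. Thus $\eta$-flows project to a $\Pi\eta$-flow of the same true cost.

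**Lemma 5.5.** *Given a good flow $x$, one can compute a $\Pi\gamma^2$-flow in each $H'_i$, with a common time horizon between $T$ and $(1+O(\delta))T$, that sends at most $x_a$ units through each arc $a$. The rates are step functions on a common grid of $O(N)$ intervals. After projection, the total rate on each arc $e$ is at most $u_e-\delta$.*

*Proof.* Let $G$ be the piecewise linear function with $G(-l)=q^l$ for $l=0,1,2,\dots$ and $G(t)=1$ for $t\ge0$. Away from the integers, its slopes satisfy $\sum_{j\in\mathbb Z}G'(t-j)=1$, and $G'(t')\ge qG'(t)$ whenever $t-1\le t'\le t$. Comparing the average slopes on $[t-1,t-p]$ and $[t-p,t]$ gives

$$G(t)-G(t-p)\le\frac pq\,\big(G(t)-G(t-1)\big)\qquad\text{for }0\le p\le1.\tag{10}$$

Assign an index $j(a)$ to every arc of $H'_i$. An arc leaving $v_j$ gets index $j$. An early or late arc gets the index of its head. With $\Delta':=\Delta/q^5$, set

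$$F_a(\theta):=x_a\,G\big(\theta/\Delta'-j(a)\big).$$

By (i), $x$ meets the balance of every node of $H'_i$ up to $\Pi\gamma^2$. So the final stocks are correct up to this amount. At a node $v_j$, all incoming arcs have transit time zero and index at most $j$, while all outgoing arcs have index $j$. The stock there is therefore always at least $-\Pi\gamma^2$.

Now consider the split node for $e$ and $j$. Let $\pi\ge q^4p_e$ be the fraction of its flow that takes the late arc, and put $t:=\theta/\Delta'-j-h_e$. Since $\tau_e/\Delta'\le h_e+q^5p_e$, the fraction of its flow that has arrived by time $\theta$ is at least

$$G(t-q^5p_e)\ \overset{(10)}{\ge}\ (1-\pi)\,G(t)+\pi\,G(t-1).$$

The right side bounds the fraction that has left. So the stock at a split node is nonnegative.

By (ii), the projected rate on $e$ is at most $q^{-2}u_e\Delta/\Delta'=q^3u_e\le u_e-\delta$. Every remaining entry arc has $j+h_e<N$, so all flow has arrived by time $N\Delta'$.

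Finally, set all rates to zero before time $-(J+1)\Delta'$. By (i), (ii), and conservation, $x_a\le\Pi$ on all arcs. So this changes each $F_a$ by at most $x_aq^J\le\Pi\gamma^5$. Rounding the rates down to $O(L)$ bits adds an error of the same order. After a shift, the time horizon is $(N+J+1)\Delta'=(1+O(\delta))T$. ∎

### 5.3 The Approximation Scheme

To test $T$, apply Lemma 5.3 to $H$. If it finds no flow, then $T<T^*$ by Lemma 5.4. Otherwise, Lemma 5.5 and projection give a feasible $\Pi\gamma^2$-flow of cost at most $C+2\gamma^2$. As $\Pi\gamma^2\le\eta_0$, Lemma 3.1 shows that a solution with time horizon $(1+O(\delta))T$ exists. The rounding need not be carried out in order to estimate $T^*$.

To construct a solution quickly we use Lemma 3.2 instead. Its pulses have a small positive cost, which must not break the budget.

**Lemma 5.6.** *Suppose that every commodity has a single source or a single sink. From a flow $x$ returned by Lemma 5.3, a solution with time horizon $(1+O(\delta))T$ can be computed in time $MN\cdot L^{O(1)}$.*

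*Proof.* No arc of $H'_i$ enters a node $v_{-1}$ or leaves a node $v_N$. So Lemma 3.2 applies to $H'_i$ and to its spanning subgraphs.

Call an arc of $H'_i$ *heavy* if $x_a\ge\gamma$. By a graph search, we find either an undirected cycle of heavy arcs with nonzero signed true cost, or integral node potentials whose differences equal the true costs on all heavy arcs.

*Case 1: some $H'_i$ contains such a cycle.* Push $\delta\gamma$ units around it in the cheaper direction. The flow stays good, and its true cost falls by at least $\delta\gamma$. Apply Lemma 5.5, and then Lemma 3.2 in each $H'_i$. The resulting $0$-flows cost at most $C-\delta\gamma+\Pi\gamma^2\le C$.

*Case 2: all $H'_i$ have such potentials.* Apply Lemma 5.5 and delete the arcs that are not heavy. This leaves $\Pi\gamma$-flows. Apply Lemma 3.2 within the heavy subgraphs. The resulting $0$-flows cost at most $C+\Pi\gamma<C+1$. But their cost is a sum of products of integral potentials and integral balances. It is therefore at most $C$.

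In both cases we use pulses of duration $\Delta$. After projection, they add at most $2kN\cdot\Pi\gamma/\Delta\le\delta$ to the rate on any arc. The projection is thus feasible. ∎

Each test takes time $(kmL/\varepsilon^2)^{1+o(1)}\varepsilon^{-3}$, and there are $O(\log(L/\varepsilon))$ tests. Lemma 5.6 takes time $km\varepsilon^{-4}L^{O(1)}$. This proves the following theorem.

**Theorem 5.7.** *In the setting of Theorem 4.3, suppose that $\log U\le(\log m)^{O(1)}$. A number $\hat T$ with $T^*\le\hat T\le(1+\varepsilon)T^*$ can be computed deterministically in time $(km/\varepsilon^5)^{1+o(1)}$.*

*If every commodity has a single source or a single sink, then a feasible flow over time with time horizon $\hat T$ that satisfies all demands at cost at most $C$ can be computed within the same bound. Its rate on each arc, for each commodity, is a step function with $O(L/\varepsilon^2)$ pieces.*

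## 6 A Lower Bound for Ordinary Networks

We finally ask whether a better choice of time steps, possibly a different one at every node, could make the side constraints unnecessary.

Let $\mathcal N$ be acyclic, with one source $s$ and one sink $t$. An *expansion* of $\mathcal N$ is a digraph whose nodes are copies of nodes of $\mathcal N$, with one copy of $s$ as its source and one copy of $t$ as its sink. Each of its arcs either is a copy of an arc of $\mathcal N$ or joins two copies of the same node. A walk from the source projects to a path in $\mathcal N$, and we call it a *lift* of that path.

The expansion is *$(T,\varepsilon)$-faithful* if

(a) every $s$-$t$-path of length less than $T$ has a lift that ends at the sink, and

(b) every walk from the source to the sink projects to a path of length less than $(1+\varepsilon)T$.

Condition (a) is necessary if the expansion is built without looking at the costs, since any given path may be the only affordable one. Condition (b) is necessary if static flows are to be realized on the same paths by time $(1+\varepsilon)T$. The condensed networks of [7, Section 4.3] give faithful expansions with $O(n^2/\varepsilon)$ nodes.

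The following proof adapts the potential argument that Wang [16] uses for deterministic approximate counting.

**Theorem 6.1.** *For every integer $\nu\ge4$ and every $0<\varepsilon\le1$, there are a series-parallel network with $n=\nu+O(\log(\nu/\varepsilon))$ nodes and fewer than $2n$ arcs, and a time horizon $T$, such that every $(T,\varepsilon)$-faithful expansion has at least $\nu^2/(16\varepsilon)$ nodes.*

*Proof.* Choose $T=2^b$ with $\nu/(8\varepsilon)<T\le\nu/(4\varepsilon)$. The network is a series of pairs of parallel arcs, in three parts. The first and the last part each have $b$ pairs, with transit times $0$ and $2^l$ for $l=0,\dots,b-1$. Each of these parts can be crossed in any time from $0$ to $T-1$. The middle part passes through nodes $v^0,\dots,v^\nu$ and has $\nu$ pairs with transit times $0$ and $1$.

Fix a faithful expansion, and let $n_j$ be its number of copies of $v^j$. For a node $z$ reachable from the source, let $\operatorname{len}(z)$ be the largest length of a path with a lift ending at $z$. For an integer $0\le\theta<T$, define

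$$\varphi_j(\theta):=\max_P\ \min\{\operatorname{len}(z):\text{ some lift of }P\text{ ends at }z\},$$

where $P$ ranges over the $s$-$v^j$-paths of length at most $\theta$. By (a), every such path has a lift. The function $\varphi_j$ is nondecreasing and takes at most $n_j$ values. We claim that

$$\theta\le\varphi_j(\theta)\le\theta+1+\varepsilon T.\tag{11}$$

For the lower bound, take $P$ of length exactly $\theta$. For the upper bound, extend any $P$ to $t$ by a path of length $T-1-\theta$, and lift the result by (a). The part of this lift that belongs to $P$ ends at a node $z$. By (b), $\operatorname{len}(z)+T-1-\theta<(1+\varepsilon)T$. This proves (11).

Appending either arc from $v^j$ to $v^{j+1}$ to a maximizing path shows that

$$\varphi_{j+1}(\theta)\ge\varphi_j(\theta),\qquad\text{and}\qquad\varphi_{j+1}(\theta)\ge\varphi_j(\theta-1)+1\quad\text{for }\theta\ge1 .$$

There are at least $T-n_j$ values $\theta\ge1$ with $\varphi_j(\theta)=\varphi_j(\theta-1)$. Hence $\sum_\theta\varphi_j(\theta)$ grows by at least $T-n_j$ from $j$ to $j+1$. By (11), its total growth is at most $T(1+\varepsilon T)\le\nu T/2$. Therefore

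$$\sum_{j=0}^{\nu-1}n_j\ \ge\ \frac{\nu T}2\ \ge\ \frac{\nu^2}{16\varepsilon}.\qquad∎$$

For $\nu\ge\log(1/\varepsilon)$, these networks require $\Omega(n/\varepsilon)$ copies per node on average. With polynomially bounded costs, capacities, and demands, the linear program of Section 4 handles the same networks with $O(\varepsilon^{-1}\log(n/\varepsilon))$ layers, and the costs enter it only through the budget constraint.
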